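# Exact Marginal Likelihood Asymptotics for Latent Feature Models with Redundant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives the asymptotic marginal log-likelihood of linear-Gaussian latent feature models (LFMs) that have more features than the data require. The theorem behind the factorized information criterion (FIC) assumes nondegenerate features, and we show that this assumption can fail under the posterior of such models. For $D$-dimensional data and up to $D$ surplus features, we obtain the exact $\log N$ and $\log\log N$ coefficients for every Beta prior on the feature frequencies. The prior exponent has a critical value. Below it, we also identify the limit law of the remainder. For the uniform prior, this complete expansion holds for exponentially many surplus features, and the exponential order of that range is optimal.

## 1 Introduction

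Bayesian selection of the number of latent features compares marginal likelihoods, and most candidates in such a comparison are too large. Hayashi and Fujimaki [1] approximate the marginal log-likelihood of an LFM by FIC with error $O_p(1)$ (their Theorem 2 and Corollary 3). Their proof assumes that every empirical feature frequency converges to a point of $(0,1)$. Their algorithm, however, starts from $\min(N,D)$ features, most of which are meant to be redundant.

This paper gives an expansion with error $O_p(1)$ that allows redundant features and assumes nothing about the fitted latent matrix. We first show that the true features separate from the surplus ones, even when their loadings are linearly dependent (Lemma 1). We then compute the cost of up to $D$ surplus features (Theorem 2), which covers every overfitted model that the algorithm of [1] visits. The cost depends on the prior at order $\log N$, so no prior-free criterion has bounded error in general (Corollary 3).

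Section 3 adds two refinements: 1) bounds on the critical prior exponent for any number of surplus features, and 2) the limit law of the remainder below that exponent. All proofs are in the supplementary material.

**Notation** We write $\mathbf w_k$ for the $k$-th column of $\mathbf W$ and $|\cdot|$ for the Euclidean norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed model, prior and truth.

### 1.1 Related Work

**FIC and its generalization** FIC applies Laplace's method for a fixed latent matrix $\mathbf Z$ and then averages over $\mathbf Z$ variationally [1]. Hayashi, Maeda and Fujimaki [2] address degenerate $\mathbf Z$. They conclude that an overcomplete model and its reduced model have the same marginal log-likelihood up to $O(1)$. If the reduced model is taken to be the true one, Corollary 3 shows that this fails for LFMs.

**Singular learning theory** Watanabe's theory [3] expresses marginal likelihood asymptotics through a learning coefficient and its multiplicity, which must be computed model by model; see also [4]. We know of no earlier computation for linear-Gaussian LFMs. The closest is that of Drton et al. [5] for Gaussian factor analysis. The second-order part of our problem is theirs at a diagonal covariance, and we use LQ coordinates as they do. Binary features add frequency parameters and higher cumulants, and both change the answer. Yamazaki [6] studies redundant binary hidden nodes in networks with binary observations and unrestricted conditional probability tables.

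**Overfitted mixtures** Rousseau and Mengersen [7] show that surplus mixture components are emptied when the Dirichlet parameter is below half the component dimension. Related phase transitions appear in [8, 9]. An LFM is a mixture of $2^K$ Gaussians, but its weights and means are tied together, so these results do not apply.

## 2 Marginal Likelihood of Redundant LFMs

The model $\mathcal M_K$ is that of [1]:
$$\mathbf x_n=\mathbf W\mathbf z_n+\mathbf b+\boldsymbol\varepsilon_n\in\mathbb R^D,\qquad z_{nk}\sim\mathrm{Bern}(\pi_k),\qquad \boldsymbol\varepsilon_n\sim N(\mathbf 0,\boldsymbol\Lambda^{-1}),$$
with all $z_{nk}$ and $\boldsymbol\varepsilon_n$ independent and $\boldsymbol\Lambda=\mathrm{diag}(\boldsymbol\lambda)$. Its parameter is $\mathcal P=(\mathbf W,\mathbf b,\boldsymbol\lambda,\boldsymbol\pi)$, and $p_{\mathcal P}$ is the density of one observation. A feature $(\pi_k,\mathbf w_k)$ is *trivial* if $\pi_k(1-\pi_k)\mathbf w_k=\mathbf 0$. The *flip* $(\pi_k,\mathbf w_k,\mathbf b)\mapsto(1-\pi_k,-\mathbf w_k,\mathbf b+\mathbf w_k)$ preserves $p_{\mathcal P}$. We assume the following.

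**A1)** The parameter space $\Theta_K$ is the box $|w_{dk}|,|b_d|\le R$, $1/R\le\lambda_d\le R$, $0\le\pi_k\le1$. The prior $\Pi$ has density $\varphi(\mathcal P)\prod_k\pi_k^{\alpha-1}(1-\pi_k)^{\beta-1}$, where $\varphi$ is continuous and positive and $\alpha,\beta>0$.

**A2)** The data are i.i.d. from $p^*=p_{\mathcal P^*}$, which has $K_0\ge0$ nontrivial features, no two of them equal up to a flip. The point $\mathcal P^*$ and all its flipped versions are interior to $\Theta_{K_0}$.

In particular, $K_0$ may exceed $D$. Put
$$a=\min(\alpha,\beta),\qquad r=K-K_0\ge0,\qquad D_0=K_0(D+1)+2D.$$

### 2.1 Separating the Surplus Features

Let $\kappa_j(\pi)$ be the $j$-th cumulant of $\mathrm{Bern}(\pi)$. For a list of features, define
$$S=\Big(\operatorname{offdiag}\sum_k\kappa_2(\pi_k)\mathbf w_k\mathbf w_k^\top,\ \ \sum_k\kappa_j(\pi_k)\mathbf w_k^{\otimes j}\ \ (3\le j\le j_0)\Big).$$
Let $\Delta(\mathcal P)$ be the distance between the moment vectors of $p_{\mathcal P}$ and $p^*$ up to order $j_0$.

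Moments are polynomials in $(\mathbf W,\mathbf b,\boldsymbol\Lambda^{-1},\boldsymbol\pi)$. By Hilbert's basis theorem, we can fix $j_0$ so that higher orders enlarge neither the ideal of moment differences nor the ideal generated by $S$. On compact parameter sets, each fixed moment difference is then $O(\Delta)$, and each tensor $\sum_k\kappa_j(\pi_k)\mathbf w_k^{\otimes j}$ with $j\ge3$ is $O(|S|)$.

**Lemma 1.** *Let $\boldsymbol\mu$ and $\mathbf s$ be the mean and the coordinate variances of $p_{\mathcal P}$. If $\Delta(\mathcal P)$ is small enough, the features can be relabelled and flipped so that the last $r$ have $\pi_k\le1/2$ and*
$$\Delta(\mathcal P)\asymp|\boldsymbol\mu-\boldsymbol\mu^*|+|\mathbf s-\mathbf s^*|+\sum_{k\le K_0}|(\pi_k,\mathbf w_k)-(\pi_k^*,\mathbf w_k^*)|+|S|,\tag{1}$$
*where $S$ is formed from the last $r$ features only.*

We call these $r$ features the *surplus* features.

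### 2.2 The Asymptotic Expansion

**Theorem 2.** *Assume A1 and A2.*

*(i) There are $\ell\ge0$ and an integer $m\ge1$, depending only on $(D,r,a)$, such that*
$$\log p(\mathbf X|\mathcal M_K)=\sum_n\log p^*(\mathbf x_n)-\frac{D_0+\ell}{2}\log N+(m-1)\log\log N+O_p(1).\tag{2}$$
*If $r=0$, then $(\ell,m)=(0,1)$. Otherwise $\ell>0$.*

*(ii) For each $r\ge1$ there is $a_c=a_c(D,r)\in(0,D/2]$ such that $(\ell,m)=(ra,1)$ for $a<a_c$, and $\ell<ra$ for $a>a_c$.*

*(iii) If $1\le r\le D$, then $\ell=r\min(a,a_c)$ for every $a>0$, with the following values.*

| | $a_c$ | $m$ for $a<a_c$ | $m$ for $a=a_c$ | $m$ for $a>a_c$ |
|---|---|---|---|---|
| $r\le D-2$ | $D/2$ | $1$ | $r+1$ | $1$ |
| $r=D-1$ | $D/2$ | $1$ | $2D-1$ | $D$ |
| $r=D$ | $D/2-1/6$ | $1$ | $2$ | $1$ |

A surplus feature can disappear by becoming rare or by having a small loading, and the prior decides which is cheaper. At $r=D$, the surplus features can jointly imitate diagonal noise in every coordinate. Their size is then limited by third cumulants, which lowers the threshold by $1/6$.

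**Corollary 3.** *(a) For $r\ge1$,*
$$\log p(\mathbf X|\mathcal M_K)-\log p(\mathbf X|\mathcal M_{K_0})=-\tfrac\ell2\log N+(m-1)\log\log N+O_p(1).$$
*Over any fixed finite set of orders containing $K_0$, the marginal likelihood selects $K_0$ with probability tending to one.*

*(b) Suppose $a_c>1$, as holds when $D\ge3$ and $1\le r\le D$. No statistic that ignores the prior approximates $\log p(\mathbf X|\mathcal M_K)$ within $o_p(\log N)$ under both the $\mathrm{Beta}(1,1)$ and the $\mathrm{Beta}(2,2)$ prior.*

Both priors in (b) are continuous, as [1] requires. As an illustration, take the dimensions of the block data in [1], namely $D=K=36$ and $K_0=4$, with the uniform prior. The coefficient of $-\log N$ is $126$. BIC gives $702$, and ignoring the surplus features gives $110$.

## 3 Analysis and Refinements

**More Surplus Features than Dimensions** By Theorem 2(ii), every lower bound on $a_c$ gives a range in which (2) is explicit.

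**Theorem 4.** *(a) If $j\ge2$ and $1\le q\le\lfloor D/j\rfloor$ are integers and $1\le r\le q^j$, then*
$$a_c\ge\min\Big\{\frac D{2j+1},\ \frac{\lfloor D/j\rfloor-q+1}2\Big\}.$$
*(b) There is an absolute constant $C$ such that, if $J\ge4$ is an integer and $r\ge CJ^6\binom{D+J}{J}$, then $\ell\le2rD/J$ for every $a$. In particular, $a_c\le2D/J$.*

Consider the uniform prior. Use (a) with $j=\lfloor D/6\rfloor$ and $q=4$ when $D\ge12$, together with Theorem 2(iii). This gives $a_c>1$, and hence
$$(\ell,m)=(r,1)\qquad\text{for } D\ge3,\quad 1\le r\le\max\{D,\,4^{\lfloor D/6\rfloor}\}.$$
For $D=36$, this allows 4096 surplus features. Conversely, (b) with $J=2D+2$ shows that $\ell<r$ once $r\ge C'D^68^D$, for an absolute constant $C'$.

**The Remainder and Posterior Emptying** Let $\dot{\mathbf l}$ be the score of $\mathcal M_{K_0}$ at $\mathcal P^*$. For $\mathbf h\in\mathbb R^{D_0}$, $\mathbf u\in[0,\infty)^r$ and $\mathbf w=(\mathbf w_1,\dots,\mathbf w_r)\in[-R,R]^{Dr}$, put
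$$g(\mathbf x)=\mathbf h^\top\dot{\mathbf l}(\mathbf x)+\sum_{k=1}^ru_k\Big(\frac{p^*(\mathbf x-\mathbf w_k)}{p^*(\mathbf x)}-1\Big).$$
Let $\|\cdot\|$ be the norm of $L^2(p^*)$. Let $G$ be the centered Gaussian process on that space whose covariance is the inner product.

The prior enters through a weight $\omega(\mathbf w)$. Sum the prior density over all placements of the $K_0$ matched features among the $K$ labels and over all flips, counting points outside $\Theta_K$ as zero. Divide by the product of $\pi_k^{a-1}$ over the surplus features. Then $\omega(\mathbf w)$ is the limit as the surplus frequencies tend to $0$ and the non-surplus parameters tend to $\mathcal P^*$. By A1 and A2, this limit exists for almost every $\mathbf w$, is bounded, and is positive near $\mathbf w=\mathbf 0$.

**Theorem 5.** *If $r\ge1$ and $a<a_c$, the remainder in (2) converges in distribution to $\log\xi$, where*
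$$\xi=\int e^{G(g)-\|g\|^2/2}\,\omega(\mathbf w)\prod_{k=1}^ru_k^{a-1}\,d\mathbf h\,d\mathbf u\,d\mathbf w\in(0,\infty)\quad\text{almost surely}.$$
*Under the posterior, after relabelling and flipping, the non-surplus parameters are within $O_p(N^{-1/2})$ of $\mathcal P^*$. Each surplus feature has $\pi_k=O_p(N^{-1/2})$ and $\sum_nz_{nk}=O_p(\sqrt N)$.*

Thus, below the threshold, the frequency assumption of [1] fails under the posterior of $\mathbf Z$. This is the distribution at which the variational representation of the marginal likelihood is exact.

## 4 Summary

We have extended the bounded-error approximation of the marginal log-likelihood to redundant LFMs. The expansion is explicit for every Beta prior when $r\le D$. For larger $r$ it is explicit below the critical exponent, where the law of the remainder is also known. For $r>D$, the exact value of $a_c$ and the behavior at and above it remain open. Our results assume a well-specified model, distinct true features and a compactly supported prior.

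# Supplementary Material

## A Preliminaries

On $([0,1/2]\times[-1,1]^D)^r$, define
$$d\nu_a=\prod_k\pi_k^{a-1}\,d\pi_k\,d\mathbf w_k,\qquad U_a(\epsilon)=\nu_a\{|S|\le\epsilon\}.$$
Apply resolution of singularities to $|S|^2$ and the affine functions defining the box. This reduces $U_a$ to finitely many monomial integrals and gives the standard form [3, 4]
$$U_a(\epsilon)\asymp\epsilon^{\ell}\log^{m-1}(1/\epsilon)\qquad(\epsilon\to0),\tag{3}$$
with $m$ a positive integer. We take (3) as the definition of $\ell=\ell(a)$ and $m=m(a)$. Each entry of $S$ is homogeneous in the loadings, so the size of the cube does not affect $(\ell,m)$. Also, $\nu_a$ decreases as $a$ increases.

We use four elementary facts.

**F1)** We have $\kappa_1=\pi$ and $\kappa_{j+1}=\pi(1-\pi)\kappa_j'$. By Rolle's theorem, all roots of $\kappa_j$ are simple and lie in $[0,1]$. Hence $|\kappa_j|+|\kappa_{j+1}|\asymp\pi$ on $[0,1/2]$.

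**F2)** Order finitely many vectors *greedily*, each being the farthest from the span of its predecessors. The successive distances are nonincreasing and comparable to the corresponding singular values. Indeed, the Gram–Schmidt factor is the diagonal matrix of distances times a unit triangular matrix with entries bounded by one.

**F3)** For any $\mathbf v_1,\dots,\mathbf v_r$, some unit vector $\mathbf t$ satisfies $|\mathbf t^\top\mathbf v_k|\gtrsim|\mathbf v_k|$ for all $k$. This follows from a union bound on the sphere.

**F4)** For one feature, the measure of $\{\pi|\mathbf w|^2\le\epsilon\}$ is of order $\int\min(1,\epsilon/|\mathbf w|^2)^a\,d\mathbf w$. This is of order $\epsilon^{\min(a,D/2)}$, with an extra factor $\log(1/\epsilon)$ if $a=D/2$. Since $|S|\lesssim\sum_k\pi_k|\mathbf w_k|^2$, the $r$-th power of this quantity bounds $U_a$ from below, up to a constant.

## B Proofs

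We begin with four auxiliary lemmas. Write $F(\mathcal P)=p_{\mathcal P}/p^*-1$.

**Lemma 6.** *If $\Delta(\mathcal P)=0$, then $\boldsymbol\lambda=\boldsymbol\lambda^*$, and the nontrivial features of $\mathcal P$ are the true ones up to labels and flips. For small $\Delta$, we have $\|F\|\lesssim\Delta$.*

*Proof.* If $\Delta=0$, all moments agree, so the entire function
$$M_{\mathcal P}(\mathbf t)=e^{\mathbf b^\top\mathbf t+\mathbf t^\top\boldsymbol\Lambda^{-1}\mathbf t/2}\prod_k(1-\pi_k+\pi_ke^{\mathbf w_k^\top\mathbf t})$$
equals its true counterpart $M^*$. For real $\zeta=(\eta,\mathbf w)$ with $\mathbf w\ne\mathbf 0$, let
$$H(\zeta)=\{\mathbf t\in\mathbb C^D:\eta+\mathbf w^\top\mathbf t=\operatorname{Log}(-1)\}.$$
Distinct $\zeta$ give distinct hyperplanes. Indeed, two proportional equations have a real ratio, and their imaginary parts force this ratio to be one.

The factor of a trivial feature has no zeros. For a nontrivial feature, put $\zeta_k=(\log\frac{\pi_k}{1-\pi_k},\mathbf w_k)$. Its factor vanishes simply on the hyperplanes $H(\zeta_k/n)$, for odd $n\in\mathbb Z$, and nowhere else. A flip changes the sign of $\zeta_k$. Among the zero hyperplanes, one with the largest $|\zeta|$ therefore identifies a feature up to a flip. Dividing by its factor and repeating identifies all nontrivial features. The variances then determine $\boldsymbol\lambda$.

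By compactness, small $\Delta$ implies $\mathcal P\in\Theta'=\Theta_K\cap\{\lambda_d\ge3\lambda_d^*/4\ \forall d\}$. We have $p^*(\mathbf x)\gtrsim\exp(-\mathbf x^\top\boldsymbol\Lambda^*\mathbf x/2-C|\mathbf x|)$. Gaussian domination therefore shows that $F$ is an analytic $L^2(p^*)$-valued map near $\Theta'$.

Suppose $\|F\|\lesssim\Delta$ fails on $\Theta'$. Then the semianalytic set $\{(\mathcal P,s):\mathcal P\in\Theta',\ \Delta^2<s\|F\|^2\}$ has a limit point with $s=0$. The curve selection lemma gives an analytic curve, parametrized by $\tau\ge0$, that starts at this point and lies in the set for $\tau>0$. Along it, $\Delta=o(\|F\|)$ and $F=\tau^nF_n+O(\tau^{n+1})$ with $F_n\ne0$. Polynomials are dense in $L^2(p^*)$, so some monomial has nonzero inner product with $F_n$. The corresponding moment difference has order $\tau^n$ and is $O(\Delta)$, a contradiction. $\square$

**Lemma 7.** *Let $r\ge1$ and $a_c=\sup\{a:\ell(a)=ra\}$. Then Theorem 2(ii) holds. Moreover, for each $a<a_c$ there is $\rho>0$ such that*
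$$\nu_a\{|S|\le\epsilon,\ \max_k\pi_k>T\epsilon\}\lesssim T^{-\rho}\epsilon^{ra}\qquad(T\ge1).\tag{4}$$

*Proof.* F4 gives $\ell\le r\min(a,D/2)$. We next show that, for some $M\ge4$,
$$\max_k\pi_k\cdot\min_k|\mathbf w_k|^M\lesssim|S|.\tag{5}$$
If all $\pi_k\le1/5$, then $\kappa_4(\pi_k)\gtrsim\pi_k$, and contracting the fourth-order tensor gives $\sum_k\pi_k|\mathbf w_k|^4\lesssim|S|$. On the compact set $\max_k\pi_k\ge1/5$, the equation $S=0$ makes $\sum_kz_k\mathbf w_k$ both Gaussian and bounded, hence constant. It therefore forces $\min_k|\mathbf w_k|=0$. Now use Łojasiewicz's inequality: if $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|^M\lesssim|f_2|$ for some $M$. This proves (5).

Let $A_T=\{|S|\le\epsilon,\ T\epsilon<\max_k\pi_k\le2T\epsilon\}$. By (5), $\nu_a(A_T)\lesssim(T\epsilon)^{ra}T^{-D/M}$. For $a\le a_0=D/(2rM)$, this is $\lesssim\epsilon^{ra}T^{-D/(2M)}$. Sum over dyadic $T$, and add the set $\{\max_k\pi_k\le\epsilon\}$, whose measure is $O(\epsilon^{ra})$. This gives $a_c\ge a_0$.

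Now let $a<a'$ with $\ell(a')=ra'$. Choose $0<a''<\min(a,a_0)$ and write $a=(1-\vartheta)a''+\vartheta a'$, where $0<\vartheta<1$. Hölder's inequality gives
$$\nu_a(A_T)\le\nu_{a''}(A_T)^{1-\vartheta}\nu_{a'}(A_T)^{\vartheta}\lesssim\epsilon^{ra}\,T^{-(1-\vartheta)D/(2M)}\log^{\vartheta(m(a')-1)}(1/\epsilon).\tag{6}$$
Summing as before yields $\ell(a)=ra$ and $m(a)-1\le\vartheta(m(a')-1)$.

Thus $\ell(a)=ra$ throughout $(0,a_c)$. If $m(a)>1$ at some point of this interval, then $m$ would be strictly increasing on $[a,a_c)$. This is impossible for an integer-valued function. Hence $m=1$ on $(0,a_c)$, and (6) with $a<a'<a_c$ gives (4). $\square$

The next lemma is a negative-moment version of the tensor small-ball estimates in [10, 11].

**Lemma 8.** *Let $1\le q\le n$, $j\ge1$ and $0<\sigma<n-q+1$. Uniformly over subspaces $E\subset(\mathbb R^n)^{\otimes j}$ with $\dim E<q^j$,*
$$\int_{[-1,1]^{nj}}\operatorname{dist}(\mathbf x_1\otimes\cdots\otimes\mathbf x_j,E)^{-\sigma}\,d\mathbf x\lesssim1.$$

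*Proof.* For $j=1$, the codimension of $E$ exceeds $\sigma$. For $j>1$, put $p=q^{j-1}$. Let $A_{\mathbf x}$ send a tensor $Y$ to the projection of $\mathbf x\otimes Y$ onto $E^\perp$. Let $f(\mathbf x)$ be its $p$-th smallest singular value, and let $E_{\mathbf x}$ be spanned by the right singular vectors of the $p-1$ smallest. Then
$$\operatorname{dist}(\mathbf x\otimes Y,E)\ge f(\mathbf x)\operatorname{dist}(Y,E_{\mathbf x}).$$
By induction, it suffices to prove $\operatorname{vol}\{f\le\delta\}\lesssim\delta^{n-q+1}$.

Choose $\mathbf y_1,\dots,\mathbf y_q$ greedily from the compact set $\{f\le\delta\}$. For each $i$, there is a $p$-dimensional space on which $A_{\mathbf y_i}$ has norm at most $\delta$. Since $qp>\dim E$, we can choose $Y_i$ in these spaces with $\sum_i|Y_i|^2=1$ and $\sum_i\mathbf y_i\otimes Y_i\perp E$. Therefore
$$\sigma_{\min}(\mathbf y_1,\dots,\mathbf y_q)\le\Big|\sum_i\mathbf y_i\otimes Y_i\Big|=\Big|\sum_iA_{\mathbf y_i}Y_i\Big|\le\sqrt q\,\delta.$$
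By F2, the whole set lies within $O(\delta)$ of the span of $\mathbf y_1,\dots,\mathbf y_{q-1}$. This gives the volume bound. $\square$

The last auxiliary lemma adapts arguments for equal-weight quadrature [12, 13].

**Lemma 9.** *Let $J\ge4$ and $\Gamma=(\kappa_3,\dots,\kappa_{J-1})$. There are $M\le CJ^5$, with $C$ absolute, and a compact interval $I\subset(0,1)$ such that the sums $\sum_{i=1}^M\Gamma(\pi_i)$ with $\pi_i\in I$ cover a neighborhood of zero.*

*Proof.* By F1, any nonzero $f=\mathbf u^\top\Gamma$ equals $\pi(1-\pi)\psi$, where $\deg\psi\le J$ and $\int_0^1\psi=0$. Normalize $\max|\psi|=1$. Markov's polynomial inequality gives $|\psi'|\le2J^2$, so $\int\psi_+=\frac12\int|\psi|\ge1/(16J^2)$. Hence $\psi\ge1/(32J^2)$ at some point at distance at least $1/(64J^2)$ from both endpoints. Thus $\max f\ge\delta\max|f|$, where $\delta=cJ^{-4}$ and $c>0$ is absolute. Equivalently,
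$$\delta B\subset\operatorname{conv}\Gamma([0,1]),\qquad B=\operatorname{conv}(\pm\Gamma([0,1])).$$
The set $B$ is a neighborhood of zero, because the $\kappa_j$ have distinct degrees.

The mean map of a minimal regular exponential family is a homeomorphism onto the interior of its convex support. So each $\mathbf y\in(\delta/2)B$ is the mean of $\Gamma$ under a density on $[0,1]$ proportional to $e^{\mathbf u^\top\Gamma}$, with $\mathbf u$ continuous in $\mathbf y$. Let $\pi_i(\mathbf y)$ be its $(i-\frac12)/M$ quantile. These quantiles are continuous in $\mathbf y$ and stay in a compact subinterval of $(0,1)$.

For any $f$ as above, $\sum_if(\pi_i(\mathbf y))$ differs from $M$ times the mean of $f$ by at most the total variation of $f$. That variation is at most $2J\max|f|$. Hence $\sum_i\Gamma(\pi_i(\mathbf y))=M\mathbf y+\mathbf e(\mathbf y)$ with $\mathbf e(\mathbf y)\in2JB$.

Take $M=\lceil(4J+2)/\delta\rceil$. For each $\mathbf z\in B$, the map $\mathbf y\mapsto(\mathbf z-\mathbf e(\mathbf y))/M$ sends $(\delta/2)B$ into itself. By Brouwer's theorem it has a fixed point, at which the sum equals $\mathbf z$. $\square$

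***Proof of Lemma 1.*** Moments and cumulants are polynomials in each other. Hence $\Delta$ is comparable to the distance of $(\boldsymbol\mu,\mathbf s,S_{\rm all})$ from its true value, where $S_{\rm all}$ uses all $K$ features. The map $S$ is additive over features and invariant under flips. It therefore suffices to show that the matched features are within $O(\Delta)$ of the true ones.

By compactness, we may work near one point $\mathcal P^\circ$ with $\Delta=0$. By Lemma 6, arrange that its first $K_0$ features are the true ones, in nonincreasing order of $|\zeta_k^*|$, and that the others are trivial. Lemma 6 and Cauchy–Schwarz give $M_{\mathcal P}-M^*=O(\Delta)$ locally uniformly on $\mathbb C^D$.

Suppose features $1,\dots,k-1$ are within $O(\Delta)$ of the truth. Replace them by their true values, at a cost of $O(\Delta)$, and divide both generating functions by these $k-1$ factors. The quotients still differ by $O(\Delta)$ at each fixed $\mathbf t$. To see this, apply the maximum principle in a complex line through $\mathbf t$, on a circle around $\mathbf t$ that avoids the zeros of the fixed divisor.

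The true quotient vanishes on the parallel hyperplanes $H(\zeta_k^*)$ and $H(-\zeta_k^*)$. By the ordering and A2, no later factor of $M_{\mathcal P^\circ}$ vanishes identically on either. Choose $D+1$ complex affinely independent points in their union at which all these later factors are nonzero. For $\mathcal P$ near $\mathcal P^\circ$, the $k$-th factor is $O(\Delta)$ at each chosen point $\mathbf t$. The zeros of $1+e^z$ are simple, so $(\zeta_k-\zeta_k^*)^\top(1,\mathbf t)=O(\Delta)$ at these points. Therefore $\zeta_k-\zeta_k^*=O(\Delta)$, which completes the induction. Finally, flip the surplus features as needed. $\square$

***Proof of Theorem 2(i) and (ii).*** Part (ii) is Lemma 7. It gives $\ell>0$ for $r\ge1$, since $\ell$ is nondecreasing in $a$.

Let $v(\epsilon)=\Pi(\Delta\le\epsilon)$. For fixed features, the change of variables $(\mathbf b,\boldsymbol\lambda)\mapsto(\boldsymbol\mu,\mathbf s)$ has Jacobian of order one. Lemma 1 then gives
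$$v(\epsilon)\asymp\epsilon^{D_0}U_a(\epsilon).\tag{7}$$
For the upper bound, sum over the finitely many labellings and flips. In each, a surplus frequency has prior weight $O(\pi^{a-1})$. For the lower bound, use the orientation with exponent $a$, and restrict the surplus loadings to a small cube so that $(\mathbf b,\boldsymbol\lambda)$ stays in the box.

We pass from (7) to the marginal likelihood by a testing argument in the style of [14]. Put
$$R_N(\mathcal P)=\prod_n\frac{p_{\mathcal P}(\mathbf x_n)}{p^*(\mathbf x_n)},\qquad Z_N=\int R_N\,d\Pi,\qquad v_N=v(N^{-1/2}).$$
For $M\ge1$, let $E_M$ be the event that the empirical moment vector is within $M/(2\sqrt N)$ of the true one. Chebyshev's inequality gives $P^*(E_M^c)\lesssim M^{-2}$.

All moments are bounded on $\Theta_K$. For even $p$, the $p$-th central moment of the empirical moment vector is therefore $O(N^{-p/2})$ uniformly. If $\Delta>M/\sqrt N$, then
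$$\mathbb E^*[1_{E_M}R_N]=P_{\mathcal P}(E_M)\lesssim(\sqrt N\Delta)^{-p}.\tag{8}$$
By (3) and (7), $v(t/\sqrt N)\lesssim t^{D_0+\ell}v_N$ for $t\ge1$. Taking $p\ge D_0+\ell+1$ and summing (8) over dyadic shells gives
$$\mathbb E^*\Big[1_{E_M}\int_{\Delta>M/\sqrt N}R_N\,d\Pi\Big]\lesssim v_N/M.\tag{9}$$
The integral over $\{\Delta\le M/\sqrt N\}$ has expectation $v(M/\sqrt N)$. Hence $Z_N/v_N=O_p(1)$.

On $\{\Delta\le\delta/\sqrt N\}$ with $\delta\le1$, Lemma 6 gives
$$\mathbb E^*(R_N-1)^2=(1+\|F\|^2)^N-1\lesssim\delta^2.$$
The prior average of $R_N$ over this set thus exceeds $1/2$ with probability $1-O(\delta^2)$. For fixed $\delta$, we have $v(\delta/\sqrt N)\asymp v_N$, so $v_N/Z_N=O_p(1)$. Therefore $\log Z_N=\log v_N+O_p(1)$, which is (2). $\square$

***Proof of Theorem 2(iii).*** Let $\bar a$ be the threshold claimed in the table. By Lemma 7, it suffices to compute (3) for $a\ge\bar a$.

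*Coordinates.* Put $\mathbf v_k=\sqrt{\pi_k(1-\pi_k)}\,\mathbf w_k$ and $\mathbf V=(\mathbf v_1,\dots,\mathbf v_r)$. Then
$$d\nu_a\asymp\prod_k\pi_k^{a-1-D/2}\,d\boldsymbol\pi\,d\mathbf V,\qquad |S|\lesssim|\operatorname{offdiag}\mathbf V\mathbf V^\top|+\sum_k\pi_k^{-1/2}|\mathbf v_k|^3.\tag{10}$$
Write $\mathbf V=\mathbf L\mathbf O$, where $\mathbf O$ is an $r\times r$ orthogonal matrix and $\mathbf L$ is lower trapezoidal with diagonal entries $d_i>0$. Successive polar coordinates give $d\mathbf V\propto\prod_id_i^{r-i}\,d\mathbf L\,d\mathbf O$, where $d\mathbf O$ is Haar measure. For $l>i$,
$$(\mathbf V\mathbf V^\top)_{li}=L_{li}d_i+\sum_{j<i}L_{lj}L_{ij}.$$
Given $d_i$ and the earlier columns, $|S|\le\epsilon$ therefore confines $L_{li}$ to an interval of length at most $2\epsilon/d_i$.

For upper bounds, we may assume that the rows of $\mathbf V$ are in greedy order, at the cost of a factor $D!$. Then $|L_{li}|\le d_i$ and $d_1\ge\dots\ge d_r$. For lower bounds with $r\ge D-1$, we impose
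$$d_i\ge\sqrt\epsilon,\qquad|L_{li}|\le\epsilon/d_i\quad(l>i),\tag{11}$$
which makes $\operatorname{offdiag}\mathbf V\mathbf V^\top=O(\epsilon)$.

*Upper bound for $r\le D-1$.* The admissible $\mathbf V$ have volume at most a constant times
$$\prod_{i=1}^r\int_0^Cx^{r-i}\min(x,\epsilon/x)^{D-i}\,dx\asymp\begin{cases}\epsilon^{rD/2},&r\le D-2,\\ \epsilon^{rD/2}\log^r(1/\epsilon),&r=D-1.\end{cases}\tag{12}$$
If $a>D/2$, the $\boldsymbol\pi$-integral in (10) is finite. If $a=D/2$, the set where some $\pi_k\le\epsilon^r$ has measure $O(\epsilon^{rD/2})$. On its complement, the $\boldsymbol\pi$-integral is $O(\log^r(1/\epsilon))$. These bounds agree with the first two rows of the table.

*Lower bound for $r\le D-1$.* For $r\le D-2$, F4 suffices. For $r=D-1$, impose (11) together with $d_i\le\epsilon^{2/5}$ and $\pi_k\ge\epsilon^{2/5}$. Then $|\mathbf w_k|\lesssim\epsilon^{1/5}$, and (10) gives $|S|\lesssim\epsilon$. The $\mathbf V$-volume is of order
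$$\prod_{i=1}^r\epsilon^{D-i}\int_{\sqrt\epsilon}^{\epsilon^{2/5}}\frac{dx}x\asymp\epsilon^{rD/2}\log^r(1/\epsilon).$$
The $\boldsymbol\pi$-integral is of order $1$ if $a>D/2$, and of order $\log^r(1/\epsilon)$ if $a=D/2$.

*Lower bound for $r=D$.* Here $D\bar a=\binom D2+D/3$. For dyadic $t\in[C\epsilon,1/4]$, impose $\pi_k\in[t,2t]$, $d_i\in[\epsilon^{1/3}t^{1/6},2\epsilon^{1/3}t^{1/6}]$ and (11). Then $|\mathbf w_k|\lesssim(\epsilon/t)^{1/3}$, so the loadings lie in the cube when $C$ is large. By (10), $|S|\lesssim\epsilon$. These sets are essentially disjoint, and each has measure of order
$$t^{D(a-D/2)}\,\epsilon^{\binom D2}\,(\epsilon^{1/3}t^{1/6})^D=\epsilon^{D\bar a}\,t^{D(a-\bar a)}.$$
Summing gives $U_a\gtrsim\epsilon^{D\bar a}$, with an extra factor $\log(1/\epsilon)$ at $a=\bar a$.

*Upper bound for $r=D$.* By monotonicity in $a$, we may assume that $\theta=D-2a$ lies in $(0,1/3]$. The critical case is $\theta=1/3$. Replace $\pi_k$ by the skewness
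$$\gamma_k=\frac{1-2\pi_k}{\sqrt{\pi_k(1-\pi_k)}}\ge0.$$
The weight in (10) becomes comparable to $\prod_k(1+\gamma_k)^{\theta-1}$. Note that $(1+\gamma)^{\theta-1}\le\gamma^{c-1}$ for every $c\in[\theta,1]$. The third-order constraint is
$$\sum_k\gamma_k\mathbf v_k^{\otimes3}=O(\epsilon).\tag{13}$$
Fix an invertible $\mathbf V$ and put $h_i=\epsilon/d_i^3$. We draw two consequences from (13).

First, order the columns greedily and contract (13) three times with the $k$-th Gram–Schmidt vector. The terms before $k$ vanish, and the coefficient of $\gamma_k$ is of order $d_k^3$ by F2. So, given $\gamma_{k+1},\dots,\gamma_D$, the value $\gamma_k$ lies in an interval of length $O(h_k)$.

Second, contract (13) once with the vector from F3 and take determinants. This gives $\prod_k\gamma_k|\mathbf v_k|\cdot\prod_id_i^2\lesssim\epsilon^D$. Since $|\mathbf v_k|\ge d_1|O_{1k}|$,
$$\prod_k\gamma_k\lesssim\tau\prod_ih_i,\qquad\tau=\frac{\prod_i(d_i/d_1)}{\prod_k|O_{1k}|}.$$

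We may therefore insert the factor $(\tau\prod_ih_i/\prod_k\gamma_k)^{\theta/2}\gtrsim1$ into the $\boldsymbol\gamma$-integral. Bound the weight by $\gamma_1^{c-1}\prod_{k\ge2}\gamma_k^{-2/3}$, and integrate $\gamma_1,\gamma_2,\dots$ in turn. For an interval $I\subset[0,\infty)$ and $0<s\le1$, we have $\int_I\gamma^{s-1}d\gamma\lesssim|I|^s$. Hence the $\boldsymbol\gamma$-integral is
$$\lesssim\tau^{\theta/2}\,h_1^c\prod_{i\ge2}h_i^{1/3}\qquad\text{for both } c=\theta\text{ and }c=1.$$

The off-diagonal entries of $\mathbf L$, together with the Jacobian, contribute $O(\epsilon^{\binom D2})$. The Haar integral of $\prod_k|O_{1k}|^{-\theta/2}$ is finite. Each $d_i$ with $i\ge2$ contributes
$$\epsilon^{1/3}\int_0^{d_1}(x/d_1)^{\theta/2}\,\frac{dx}x\lesssim\epsilon^{1/3}.$$
Thus the region $d_1\ge\sqrt\epsilon$ has measure
$$\lesssim\epsilon^{D\bar a}\int_{\sqrt\epsilon}^C\min\big\{(\epsilon/x^3)^{\theta-1/3},\,(\epsilon/x^3)^{2/3}\big\}\frac{dx}x.$$
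The integral is $O(1)$ if $\theta<1/3$, and $O(\log(1/\epsilon))$ if $\theta=1/3$. In the remaining region $d_1<\sqrt\epsilon$, every feature has $\pi_k|\mathbf w_k|^2\lesssim\epsilon$. By F4, that region has measure $O(\epsilon^{Da})=O(\epsilon^{D\bar a})$. The upper and lower bounds match. $\square$

***Proof of Corollary 3.*** The formula in (a) is the difference of two instances of (2). If $K<K_0$, the identification argument of Lemma 6 shows that $\Delta$ has no zero, so it is bounded below on $\Theta_K$. Then (8) gives $Z_N=O_p(N^{-p/2})$ for every even $p$. Consistency follows.

For (b), choose $1<a<\min(2,a_c)$. Then $\ell(2)\ge\ell(a)=ra>r=\ell(1)$. By (2), the two marginal log-likelihoods differ by a nonzero multiple of $\log N$, up to $o_p(\log N)$. $\square$

***Proof of Theorem 4.*** (a) Take $j$ disjoint blocks of $n=\lfloor D/j\rfloor$ coordinates. Let $\mathbf y(\mathbf w)$ be the tensor product of the corresponding blocks of $\mathbf w$. Let $\mathbf Y$ have columns $\mathbf y(\mathbf w_k)$, and let $\delta_k$ be the distance of column $k$ from the span of the earlier columns. With $\mathbf t$ chosen by F3 for the loadings, put
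$$c_k=\kappa_{2j}(\pi_k)+\mathrm i\,\kappa_{2j+1}(\pi_k)\,\mathbf t^\top\mathbf w_k.$$
By F1, $|c_k|\gtrsim\pi_k|\mathbf w_k|$. The matrix $\mathbf Y\operatorname{diag}(c_k)\mathbf Y^\top$ is formed from cumulants of orders $2j$ and $2j+1$, so it is $O(|S|)$. Taking its determinant on the column space of $\mathbf Y$ gives
$$\prod_k\pi_k|\mathbf w_k|\delta_k^2\lesssim|S|^r.\tag{14}$$
If $\mathbf Y$ has dependent columns, (14) is trivial.

Let $a$ be the minimum in the statement, and let $0<s<a$. For $\dim E<r$, Lemma 8 bounds $\int\operatorname{dist}(\mathbf y(\mathbf w),E)^{-2s}d\mathbf w$ uniformly in $E$. The distance is homogeneous of degree $j$ in $\mathbf w$, so the integral over the unit sphere is also uniformly bounded. Since $(2j+1)s<D$, polar coordinates give
$$\sup_E\int_{[-1,1]^D}\big(|\mathbf w|\operatorname{dist}(\mathbf y(\mathbf w),E)^2\big)^{-s}d\mathbf w<\infty.$$
Now use (14), and integrate $\mathbf w_r,\dots,\mathbf w_1$ in that order. As $\int_0^{1/2}\pi^{a-1-s}d\pi<\infty$, we obtain $\int|S|^{-rs}d\nu_a<\infty$. Markov's inequality gives $\ell(a)\ge rs$. Letting $s\uparrow a$ proves $\ell(a)=ra$.

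(b) Let $Q=\binom{D+J}J$. Fix at most $Q$ vectors whose $j$-th tensor powers span the symmetric tensors for every $3\le j<J$. Assign a group of $M$ features to each vector, with $M$ from Lemma 9 and a common loading along that vector. By Lemma 9 and scaling, these groups can produce any prescribed symmetric tensors of orders $3,\dots,J-1$.

A group with $\sum_i\Gamma(\pi_i)=0$ contributes only a positive variance among the orders $2,\dots,J-1$. One such group along $\mathbf e_d+\mathbf e_{d'}$ or $\mathbf e_d-\mathbf e_{d'}$, for each pair $d<d'$, sets the off-diagonal covariances freely. Altogether, $r_0\le2QM$ features can cancel any bounded value of the entries of $S$ of order below $J$. Their loadings stay bounded, and after flips their frequencies stay in a compact subset of $(0,1/2]$.

Restrict the other $r-r_0$ loadings to $|\mathbf w_k|\le\epsilon^{1/J}$. By homogeneity, the $r_0$ features can cancel all entries of order below $J$ using loadings of size $O(\epsilon^{1/J})$. The higher-order entries are automatically $O(\epsilon)$. Perturbing the cancelling features by at most $\epsilon$ keeps $S=O(\epsilon)$. Fubini's theorem gives
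$$\ell\le rD/J+r_0(D+1),$$
which is at most $2rD/J$ when $r\ge2Jr_0$. $\square$

***Proof of Theorem 5.*** After relabelling and flipping, write the non-surplus parameters as $\mathcal P^*+\mathbf h/\sqrt N$ and the surplus frequencies as $\mathbf u/\sqrt N$. Keep the surplus features in their original order. Let $B_T=\{|\mathbf h|\le T^2,\ \max_ku_k\le T\}$. For fixed $T$ and large $N$, this representation is unique on $B_T$ by A2. Put $c_N=N^{(D_0+ra)/2}\asymp1/v_N$.

If $\Delta\le M/\sqrt N$ and $\max_ku_k\le T$, then (1) gives $|\mathbf h|\lesssim M+T$. So for fixed $M$ and large $T$, (1) and (4) imply
$$c_N\,\Pi(\{\Delta\le M/\sqrt N\}\setminus B_T)\le C_MT^{-\rho}.$$
Combining this with $\mathbb E^*R_N=1$ and (9), we obtain, for every $\delta>0$,
$$\lim_{T\to\infty}\limsup_{N\to\infty}P^*\Big(c_N\int_{B_T^c}R_N\,d\Pi>\delta\Big)=0.\tag{15}$$

On $B_T$, analyticity gives $\sqrt NF\to g$ in $L^2(p^*)$ uniformly. Expanding $\log(1+F)$ gives, at each fixed $(\mathbf h,\mathbf u,\mathbf w)$,
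$$\log R_N=N^{-1/2}\sum_ng(\mathbf x_n)-\|g\|^2/2+o_p(1).$$
Hence the finite-dimensional laws of $R_N$ converge to those of $e^{G(g)-\|g\|^2/2}$. For two points of $B_T$,
$$\mathbb E^*[R_NR_N']=(1+\langle F,F'\rangle)^N\to e^{\langle g,g'\rangle}$$
uniformly. Thus $R_N$ is asymptotically equicontinuous in mean square, and finite Riemann sums approximate its integral in $L^1$, uniformly for large $N$.

The rescaled prior density on $B_T$ converges to $\omega(\mathbf w)\prod_ku_k^{a-1}$ in $L^1$, by dominated convergence. It follows that $c_N\int_{B_T}R_N\,d\Pi$ converges in distribution to $\xi_T$, the integral defining $\xi$ restricted to $B_T$.

The variables $\xi_T$ are positive and increase to $\xi$. They form a tight family because $c_NZ_N$ is tight, so $\xi<\infty$ almost surely. Together with (15), this proves that $c_NZ_N\to\xi$ in distribution.

Finally, $c_NZ_N$ is bounded away from zero in probability, so (15) gives the posterior rates for the parameters. For the counts of a surplus feature, a change of measure and Markov's inequality give
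$$\mathbb E^*\int_{B_T}R_N\,P\Big(\sum_nz_{nk}>T'\sqrt N\,\Big|\,\mathbf X,\mathcal P\Big)d\Pi\le\frac T{T'}\,\Pi(B_T).$$
Since $c_N\Pi(B_T)=O(1)$ for fixed $T$, letting $T'\to\infty$ and then $T\to\infty$ completes the proof. $\square$
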